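\documentclass[prx,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=teal,linkcolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\pc}{p_{\mathrm{c}}}
\newcommand{\pq}{p_{\mathrm{q}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An elementary proof of the quantum birthday paradox
in measurement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement in an unknown random basis is hard to tell apart from a
random number generator when only its outcomes are visible. Liu, Ye, Cai,
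and Eisert showed that in dimension $d$ this takes $\Omega(\sqrt d)$
queries, even for adaptive protocols with unlimited quantum memory. Their
argument passes to a postselected parallel protocol and then applies
Weingarten calculus. In this work, we give a short, self-contained proof
that needs neither step and evaluates no Haar integral. It rests on one
observation, obtained by rotating two basis vectors by $45^\circ$: a
repeated basis vector carries at most twice the weight of a new one. The
proof bounds the total variation distance after $T$ queries by
$T(T-1)/(d+1)$, improving on $3T^2/(2d)$, and determines exactly the
largest probability with which any protocol can see an outcome twice.
\end{abstract}

\maketitle

\section{Introduction}

The cost of learning about a quantum system depends on how the learner
may access it. For states and channels, quantum memory and entangled
operations can reduce this cost
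exponentially~\cite{aharonov,chen}. For measurements, recent work has
singled out another resource, the state that the device leaves
behind~\cite{liu,eid}. In particular, Liu, Ye, Cai, and Eisert~\cite{liu}
found a task that takes $\mathcal{O}(1)$ queries with post-measurement
states and $\Omega(\sqrt d)$ queries without them, in dimension $d$.

The substance of this separation is the lower bound, which they call the
quantum birthday paradox. Their proof follows an approach of
Ref.~\cite{schuster}. It uses Bell pairs to turn an adaptive protocol
into a postselected parallel one, expands the Haar twirl over pairs of
permutations, imports an estimate on the Weingarten matrix, and counts
the remaining permutations by their cycles.

In this work, we prove the same theorem, for the same protocols and with
a better constant, using only invariance of the Haar measure, Parseval's
identity, and the formula
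\begin{equation}\label{eq:polar}
B(u,u)-B(v,v)=B(u_+,u_-)+B(u_-,u_+),
\end{equation}
where $B$ is any bilinear form and $u_\pm=(u\pm v)/\sqrt2$. The formula
is checked by expanding its right-hand side. The whole proof is in
Appendix~\ref{app:lower} and relies on no result from the works cited.

\section{Measurements with classical outputs}

A device that consumes a state $\rho$ on $\C^d$ and returns a label
$x\in[d]=\{1,\dots,d\}$ is described by a \emph{positive operator-valued
measure} (POVM) $\{M_x\}_x$. The label $x$ appears with probability
$\Tr(\rho M_x)$. The \emph{sharpness} of the POVM is~\cite{liu}
\begin{equation}
\mathcal{S}=\frac1d\sum_x\Tr(M_x^2).
\end{equation}
Throughout, $d\ge2$, the standard basis of $\C^d$ is $e_1,\dots,e_d$,
and $u_1,\dots,u_d$ are the columns of a Haar random unitary $U$. We
write $\E$ for the average over $U$. A \emph{collision} is a pair of
queries that return the same label.

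\section{Lower bound for arbitrary protocols}

We consider the task of Ref.~\cite{liu} in the setting where no
post-measurement state is returned.

\begin{definition}[Distinguishing task]\label{def:task}
A device implements one of two POVMs, chosen by a fair coin:
\begin{enumerate}
\item[(i)] the random number generator
$\cM_{\mathrm c}=\{\mathbb{I}/d\}_{x\in[d]}$;
\item[(ii)] the basis measurement
$\cM_U=\{\ket{u_x}\bra{u_x}\}_{x\in[d]}$, where the Haar random $U$ is
drawn once and kept secret.
\end{enumerate}
The tester queries the device and must say which case holds.
\end{definition}

The tester may entangle its inputs with a memory of any size and apply
any quantum operation between queries.

\begin{theorem}[Quantum birthday paradox~\cite{liu}]\label{thm:main}
A protocol that solves the task of Definition~\ref{def:task} with $T$
queries and success probability $1/2+\delta$ satisfies
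\begin{equation}
T(T-1)\ge2\delta(d+1).
\end{equation}
Hence $T=\Omega(\sqrt d)$ for every constant $\delta>0$.
\end{theorem}

The idea is as follows. Once all observed outcomes are fixed, adaptivity
plays no further role, and the probability of the record in case (ii) is
$|f(u_{x_1},\dots,u_{x_T})|^2$ for a multilinear form $f$ that does not
depend on $U$. Suppose that the first $t$ arguments of such a form hold
distinct columns, and compare the mean squares produced by the $d$
choices of the next column. The $d-t$ new columns have equal weight by
symmetry. By Eq.~\eqref{eq:polar}, each of the $t$ old ones has at most
twice that weight. A new column therefore receives at least the fraction
\begin{equation}
\frac{1}{(d-t)+2t}=\frac1{d+t}
\end{equation}
of the total, where the random number generator would give $1/d$. Thus
every collision-free record is nearly as likely in case (ii) as in case
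(i). For $T\ll\sqrt d$, such records make up almost all of case (i) by
the classical birthday bound.

The sharpness is $1/d$ in case (i) and $1$ in case (ii), so the learning
lower bound of Ref.~\cite{liu} follows.

\begin{corollary}[Hardness of estimating sharpness]
Estimating $\mathcal{S}$ from classical outputs, with additive error
below $(1-1/d)/2$ and success probability $2/3$, takes at least
$\sqrt{d/3}$ queries.
\end{corollary}

\section{Optimal collision probability}

The same proof shows that no quantum resource helps to produce a
collision.

\begin{theorem}[Optimal collision probability]\label{thm:collision}
For $T\le d$, the largest probability, averaged over $U$, with which a
$T$-query protocol sees a collision in case (ii) is $1-\alpha_T$, where
\begin{equation}\label{eq:alpha}
\alpha_T=\prod_{t=0}^{T-1}\frac{d-t}{d+t}.
\end{equation}
It is attained by sending the same pure state to every query.
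\end{theorem}

We treat the fixed input in Appendix~\ref{app:upper} and general
protocols in Appendix~\ref{app:lower}. The two appendices also show that
the largest total variation distance achievable with $T\le d$ queries
lies between $b_T$ and $1-\alpha_T$, where $b_T=1-\prod_{t<T}(1-t/d)$ is
the classical birthday probability. Since $\alpha_T\ge(1-b_T)^2$, these
bounds differ by at most a factor of two.

\section{Discussion}

Theorem~\ref{thm:main} is due to Liu, Ye, Cai, and Eisert, who state the
distance bound $3T^2/(2d)$ for $T^2\le d$~\cite{liu}. Their calculation
treats the operator describing the parallelized protocol as having unit
trace, whereas its unnormalized Bell vectors give it trace $d^T$. The
bound they state is nevertheless correct, as
Theorem~\ref{thm:formal} below confirms.

The closest methods come from the study of unitary designs. Metger,
Poremba, Sinha, and Yuen~\cite{metger} restrict attention to distinct
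labels. Cui, Schuster, Brand\~ao, and Huang~\cite{cui}, and later
Dujmovic, Haferkamp, and Poremba~\cite{dujmovic}, combine this with a
positive-operator representation of adaptive queries to obtain
$\mathcal{O}(T^2/d)$ errors for unitary oracles. Adapted to the present
task, that strategy would also avoid Weingarten calculus. It would use
the operator representation, the formula for the second Haar moment, and
an operator union bound over pairs of queries. Here a single induction on
scalars replaces all three, and gives the exact constant of
Theorem~\ref{thm:collision}, which a union bound does not. We also need
no recording oracle of the kind developed for Haar random
unitaries~\cite{ma} and measurements~\cite{li}.

The individual ideas have precedents. Treating amplitudes as polynomials
in the oracle is the starting point of the polynomial
method~\cite{beals}. Bounding a likelihood ratio from one side on good
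records is Patarin's technique~\cite{patarin}, and one-sided bounds are
familiar in quantum learning~\cite{chen}. The inequality of
Lemma~\ref{lem:columns} can also be read off from the Jucys--Murphy
factorization of the Weingarten matrix~\cite{zinn}. Our induction is an
inequality version of the Weingarten orthogonality
relations~\cite{collins}, and rotating two columns is an established way
of relating Haar moments~\cite{aubert}. The number $\alpha_T$ is known
from the bosonic birthday problem~\cite{arkhipov} and from the statistics
of a fixed input~\cite{marcinkowska}. Our contribution is the observation
that Eq.~\eqref{eq:polar}, applied directly to the amplitudes of a
protocol, suffices for the whole lower bound.

\onecolumngrid
\appendix

\section{Protocols that match the bounds}\label{app:upper}

This appendix concerns tightness only and is not used in the lower
bound. Let $T\le d$.

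First, send $e_1$ to every query. In case (ii), the vector
$(|\langle u_x|e_1\rangle|^2)_x$ is uniformly distributed on the
probability simplex. By the Dirichlet integral, a product of $T$ distinct
coordinates has mean $(d-1)!/(d+T-1)!$; see also
Refs.~\cite{arkhipov,marcinkowska}. Summing over the $d!/(d-T)!$ strings
of distinct labels shows that no collision occurs with probability
exactly $\alpha_T$.

Second, query each factor of an antisymmetric state in
$(\C^d)^{\otimes T}$, a probe familiar from the comparison of
measurements~\cite{ziman}. Such a state is orthogonal to every product
vector with two equal factors. A collision thus has probability $0$ in
case (ii) and $b_T$ in case (i). Answering (i) exactly when a collision
occurs succeeds with probability $(1+b_T)/2$. Since
$b_T\ge1-e^{-T(T-1)/(2d)}$, this exceeds $2/3$ once $T(T-1)\ge d$.

\section{Proof of the general query complexity lower bound}
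\label{app:lower}

We use the model of Ref.~\cite{liu}. A protocol holds a memory of
arbitrary dimension and a query register $\C^d$, in a joint initial state
$\ket\psi$. In round $t=1,\dots,T$, the device measures the query
register and returns $x_t$. The register is reset to $e_{x_t}$, and the
protocol applies a joint unitary $V_t$, which may depend on
$x_1,\dots,x_t$. At the end, all registers are measured in the standard
basis with result $z$. The answer is a function of the record $(\bx,z)$,
where $\bx=(x_1,\dots,x_T)$.

This covers every protocol with at most $T$ queries. Mixed states, random
choices, and the tester's own channels and measurements are purified into
the memory, and a protocol that stops early is padded with dummy queries.
Let $\pc$ and $p_U$ be the distributions of the record under
$\cM_{\mathrm c}$ and $\cM_U$, and put $\pq=\E\,p_U$.

\begin{theorem}[Distance between the records]\label{thm:formal}
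For every protocol with $T\le d$ queries, the labels are distinct with
probability at least $\alpha_T$ under $\pq$, and
\begin{equation}\label{eq:tv}
\dTV(\pc,\pq)\le1-\alpha_T\le\frac{T(T-1)}{d+1}.
\end{equation}
\end{theorem}

We need one lemma. For a multilinear form $f:(\C^d)^T\to\C$, write
$\|f\|^2=\sum_{\by\in[d]^T}|f(e_{y_1},\dots,e_{y_T})|^2$.

\begin{lemma}[Weight of distinct columns]\label{lem:columns}
For every multilinear form $f$ and all distinct $x_1,\dots,x_T\in[d]$,
\begin{equation}
\E\,|f(u_{x_1},\dots,u_{x_T})|^2\ge\frac{\|f\|^2}{\prod_{t=0}^{T-1}(d+t)}.
\end{equation}
\end{lemma}

\begin{proof}
We use only that $UW$ has the same distribution as $U$ for every fixed
unitary $W$. Permuting columns, we may take $x_t=t$. We argue by
induction on $T$, the case $T=0$ being trivial. Put
\begin{equation}
w_k=\E\,|f(u_1,\dots,u_{T-1},u_k)|^2,\qquad k\in[d].
\end{equation}
For $k\ge T$, exchanging columns $k$ and $T$ gives $w_k=w_T$.

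For $k<T$, we claim that $w_k\le2w_T$. Let $u=u_k$, $v=u_T$,
$u_\pm=(u\pm v)/\sqrt2$, and
\begin{equation}
B(a,b)=f(u_1,\dots,u_{k-1},a,u_{k+1},\dots,u_{T-1},b).
\end{equation}
The bilinear form $B$ depends only on columns other than $u$ and $v$.
Each of the following substitutions therefore leaves $B$ unchanged, and
each preserves the distribution of $U$.
\begin{itemize}
\item $(u,v)\mapsto(v,u)$ shows that
$\E|B(v,v)|^2=\E|B(u,u)|^2=w_k$.
\item $(u,v)\mapsto(u,\mathrm{i}v)$ changes the sign of $B(v,v)$, so
$\E\big[\overline{B(u,u)}\,B(v,v)\big]=0$.
\item $(u,v)\mapsto(u_\pm,u_\mp)$ shows that
$\E|B(u_\pm,u_\mp)|^2=\E|B(u,v)|^2=w_T$.
\end{itemize}
Now Eq.~\eqref{eq:polar} and $|a+b|^2\le2|a|^2+2|b|^2$ give the claim:
\begin{equation}
2w_k=\E\,|B(u,u)-B(v,v)|^2=\E\,|B(u_+,u_-)+B(u_-,u_+)|^2\le4w_T.
\end{equation}

Finally, apply the induction hypothesis to each form
$f(\,\cdot\,,\dots,\cdot\,,e_k)$ and sum over $k$. This yields
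\begin{equation}
\frac{\|f\|^2}{\prod_{t=0}^{T-2}(d+t)}
\le\E\sum_{k=1}^d|f(u_1,\dots,u_{T-1},e_k)|^2
=\sum_{k=1}^dw_k
\le\big[2(T-1)+(d-T+1)\big]w_T .
\end{equation}
The equality is Parseval's identity: for each fixed $U$, the linear
functional $\ell=f(u_1,\dots,u_{T-1},\,\cdot\,)$ satisfies
$\sum_k|\ell(e_k)|^2=\sum_k|\ell(u_k)|^2$. The right-hand side is
$(d+T-1)w_T$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Fix a record $(\bx,z)$. This fixes $V_1,\dots,V_T$, and hence the
multilinear form
\begin{equation}
f(v_1,\dots,v_T)=\bra\psi\,\big(\ket{v_1}\bra{e_{x_1}}\big)V_1^\dagger
\cdots\big(\ket{v_T}\bra{e_{x_T}}\big)V_T^\dagger\,\ket z,
\end{equation}
where the operators in parentheses act on the query register. A query
with outcome $x$, followed by the reset, has the single Kraus operator
$\ket{e_x}\bra{u_x}$ under $\cM_U$. Under $\cM_{\mathrm c}$, it has the
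Kraus operators $d^{-1/2}\ket{e_x}\bra{e_y}$ with $y\in[d]$. By the Born
rule,
\begin{equation}
p_U(\bx,z)=|f(u_{x_1},\dots,u_{x_T})|^2,\qquad
\pc(\bx,z)=d^{-T}\|f\|^2 .
\end{equation}
If the labels in $\bx$ are distinct, Lemma~\ref{lem:columns} thus gives
\begin{equation}
\pq(\bx,z)\ge\gamma\,\pc(\bx,z),\qquad
\gamma=\prod_{t=0}^{T-1}\frac d{d+t}\le1 .
\end{equation}
Under $\pc$, the labels are independent and uniform whatever the protocol
does. Summing over the collision-free records, we obtain
\begin{equation}
\sum_{\bx\text{ distinct}}\ \sum_z\min\{\pc(\bx,z),\pq(\bx,z)\}
\ge\gamma\prod_{t=0}^{T-1}\frac{d-t}{d}=\alpha_T .
\end{equation}
This proves the claim about distinct labels. Since
$\dTV(\pc,\pq)=1-\sum_{\bx,z}\min\{\pc(\bx,z),\pq(\bx,z)\}$, it also gives
\begin{equation*}
\dTV(\pc,\pq)\le1-\alpha_T
=1-\prod_{t=1}^{T-1}\Big(1-\frac{2t}{d+t}\Big)
\le\sum_{t=1}^{T-1}\frac{2t}{d+t}\le\frac{T(T-1)}{d+1}.\qedhere
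\end{equation*}
\end{proof}

With equal priors, the success probability is at most
$\frac12+\frac12\dTV(\pc,\pq)$, so Eq.~\eqref{eq:tv} proves
Theorem~\ref{thm:main} for $T\le d$. For $T>d$ it holds trivially, as
$T(T-1)\ge d+1$ and $\delta\le1/2$. Theorem~\ref{thm:collision} follows
from the claim about distinct labels and the first protocol of
Appendix~\ref{app:upper}.

\end{document}
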